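# What the gaps between integrated quantiles and integrated cumulative distribution functions reveal about two distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converting integrated quantiles into integrated cumulative distribution functions (cdf's) leaves a non-negative remainder, called the gap. We ask what can be recovered about two distributions from their two gap functions, one for each order of the pair. If both distributions have tails of order $o(|x|^{-1/2})$, the gaps determine the difference of the quantile functions. They also determine the quantile functions themselves, up to a common shift on each interval of levels separating the two cdf's. No density or continuity is required. These conclusions can fail for tails of order $O(|x|^{-1/2})$, and the exponent $1/2$ cannot be lowered even for non-negative losses. For distributions on a bounded interval, the difference of the quantile functions is recovered with Hölder stability in $L^1$, and the optimal exponent is $1/3$.

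## 1 Introduction

Comparisons of two distributions through their quantiles often split into a linear term and a remainder. One such remainder appears under several names:

- the gap between integrated quantiles and integrated cdf's, which controls the linearization of the Expected Shortfall (Wei and Zitikis, 2023);
- the Vervaat process, when one of the two cdf's is empirical (Vervaat, 1972; Zitikis, 1998);
- the excess expected quantile score, or newsvendor regret, incurred by acting on a quantile of the wrong distribution.

To be specific, let $F$ and $G$ be cdf's, with left-continuous quantile functions $F^{-1}$ and $G^{-1}$. For $p\in(0,1)$, set
$$
\Gamma_p(F,G)=\int_{F^{-1}(p)}^{G^{-1}(p)}\big(p-G(x)\big)\,dx. \tag{1.1}
$$
This is the extended gap of Wei and Zitikis (2023), who denote it by $\Gamma_p^*$. It is always finite and non-negative. They show that if both right tails have finite means, then
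$$
\int_p^1\big(F^{-1}(u)-G^{-1}(u)\big)\,du=\int_{F^{-1}(p)}^\infty\big(G(x)-F(x)\big)\,dx+\Gamma_p(F,G). \tag{1.2}
$$
They also plot the gap as a function of $p$, and point out that it is not symmetric in $F$ and $G$.

Every pair of cdf's thus has two gap functions, $p\mapsto\Gamma_p(F,G)$ and $p\mapsto\Gamma_p(G,F)$. *What do these two functions tell us about $F$ and $G$?*

One might expect very little. For nearby smooth distributions, both gaps are approximately $\frac12 f(F^{-1}(p))(F^{-1}(p)-G^{-1}(p))^2$, where $f$ is the density of $F$. This expression confounds the density with the quantile difference and loses the sign of the latter. Nevertheless, we prove that under a tail condition weaker than a finite moment of order $1/2$, the two gaps determine the whole function $G^{-1}-F^{-1}$. In particular, the remainders determine both integrals in equation (1.2). If, in addition, one cdf lies strictly above the other at every level, the gaps determine both distributions up to a common shift.

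Earlier work mostly bounds the gap or integrates it out. Gribkova, Wang and Zitikis (2025, Note 3.2) compute the sum of the two gaps. The area under either gap is $\frac12\int(F-G)^2\,dx$; this is a form of the quantile decomposition of the continuous ranked probability score (Gneiting and Ranjan, 2011), and Beare and Kaji (2026, Lemma 2.4) use it to prove limit theorems. Buchweitz, Romano and Tibshirani (2025) study how proper losses penalize the under- and overestimation of a parameter differently. We have not found the inverse problem in this literature.

Two ingredients of our proofs come from elsewhere. Resin, Wolffram, Bracher and Dimitriadis (2024, Proposition 2.4) write $\int(F-G)^2\,dx$ as the integral of a kernel over pairs of levels, and the two gaps turn out to be the marginals of that kernel. When $G\le F$, the kernel has the form of an optimal density in quadratically regularized optimal transport, with the quantile functions as potentials. Nutz (2024) shows that uniqueness of such potentials is governed by connectedness of the support, and we use that idea. His theorems assume probability marginals and a square-integrable cost, and they do not cover our setting. Here the kernel may have infinite mass, and the direction of transport at each level is unknown and must be found from the data.

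Section 2 contains the identification results, and Section 3 shows that their tail condition is sharp. Section 4 treats gaps that are known only approximately. Section 5 concludes, and all proofs are in Appendix A.

## 2 Foundational results

For arbitrary cdf's $F$ and $G$, we write
$$
Q=F^{-1},\qquad R=G^{-1},\qquad \delta=R-Q,\qquad A(p)=\Gamma_p(F,G),\qquad B(p)=\Gamma_p(G,F).
$$
The corresponding objects of a second pair $(\tilde F,\tilde G)$ carry tildes. The two pairs *have the same gaps* if $\tilde A=A$ and $\tilde B=B$ on $(0,1)$.

**Remark 2.1.** One gap is not enough, even when $F$ is known. Let $F$ be uniform on $[0,1]$, and let $G$ be an increasing homeomorphism of $[0,1]$. Then
$$
A(p)=\int_0^p\big(G(u)+G^{-1}(u)\big)\,du-p^2,\qquad B(p)=\tfrac12\big(G^{-1}(p)-p\big)^2.
$$
Hence $A$ does not distinguish the cdf's $x^2$ and $\sqrt x$, while $B$ does not distinguish the quantile functions $p\pm p(1-p)$.

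The information lost by each gap is held in the difference of the two. Define
$$
S(t)=\int_{Q(t)}^{R(t)}\big(t-G(x)\big)\big(F(x)-t\big)\,dx,\qquad 0<t<1.
$$
Let $U$ be the open set of *separating levels*, that is, of those $t$ that lie strictly between $F(x)$ and $G(x)$ for some $x$.

**Theorem 2.1.** *Let $F$ and $G$ be any cdf's.*

1) *For all $s,t\in(0,1)$,*
$$
S(t)-S(s)=\int_s^t\big(B(p)-A(p)\big)\,dp, \tag{2.1}
$$
$$
|S(t)|\le t(1-t)\big(A(t)+B(t)\big). \tag{2.2}
$$

2) *We have $S(t)>0$ if and only if $G(x)<t<F(x)$ for some $x$, and $S(t)<0$ if and only if $F(x)<t<G(x)$ for some $x$. Thus $U=\{S\ne0\}$. Moreover, $\operatorname{sgn}S(t)=\operatorname{sgn}\delta(t)$ if $t\in U$, and also if $Q$ and $R$ are continuous at $t$.*

A first consequence is that the asymmetry of the gap detects stochastic dominance.

**Corollary 2.1.** *Let $\int(F-G)^2\,dx<\infty$. Then $F^{-1}\le G^{-1}$ on $(0,1)$ if and only if*
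$$
\int_0^t\Gamma_p(F,G)\,dp\le\int_0^t\Gamma_p(G,F)\,dp\quad\text{for all }t\in(0,1).
$$
*In particular, the two gap functions of such a pair coincide only when $F=G$.*

For the main theorem we need a weaker condition, which can be checked from the gaps alone:
$$
\liminf_{p\downarrow0}\,p\big(A(p)+B(p)\big)=0
\quad\text{and}\quad
\liminf_{p\uparrow1}\,(1-p)\big(A(p)+B(p)\big)=0. \tag{T}
$$
By Lemma A.2, condition (T) holds if $\int(F-G)^2\,dx<\infty$. It also holds if $1-H(x)+H(-x)=o(x^{-1/2})$ as $x\to\infty$ for both $H=F$ and $H=G$. Finite moments of order $1/2$ are therefore enough.

**Theorem 2.2.** *Let $(F,G)$ satisfy condition (T), and let $(\tilde F,\tilde G)$ be any pair of cdf's. The following statements are equivalent:*

1) *The two pairs have the same gaps.*

2) *We have $\tilde U=U$, and for every connected component $I$ of $U$ there is a constant $c_I$ such that $\tilde Q=Q+c_I$ and $\tilde R=R+c_I$ on $I$.*

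Geometrically, the graphs of $F$ and $G$ enclose one lens for each component of $U$. The gaps record the exact shape and height of every lens and which cdf lies on top. They do not record the horizontal position of a lens, or the common part of the two graphs.

**Corollary 2.2.** *Let $(F,G)$ satisfy condition (T), and let $(\tilde F,\tilde G)$ have the same gaps.*

1) *We have $\tilde G^{-1}-\tilde F^{-1}=G^{-1}-F^{-1}$ on $(0,1)$.*

2) *Suppose that $U=(0,1)$, or that $Q$ and $\tilde Q$ are continuous and $Q(p)=R(p)$ for at most countably many $p$. Then there is a constant $c$ such that $\tilde F(x)=F(x-c)$ and $\tilde G(x)=G(x-c)$ for all $x$.*

By part 1, the gaps determine all Wasserstein distances between $F$ and $G$. When the right tails have finite means, they also determine the difference of the Expected Shortfalls at every level.

To illustrate part 2, take two Lomax cdf's $1-(1+x)^{-\alpha}$ with different shape parameters $\alpha_1,\alpha_2>1/2$. Then $U=(0,1)$. Among all pairs of cdf's, only this pair and its translates produce these two gap functions.

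## 3 An excursion into ultra-heavy tails

The gaps exist without any moment assumptions, so condition (T) could conceivably be an artifact of the proof. The next theorem shows that it is not.

**Theorem 3.1.**

1) *There are cdf's $G<F$ with smooth positive densities on $\mathbb R$, whose four tails are asymptotic to positive multiples of $|x|^{-1/2}$, such that*
$$
\Gamma_p(F,G)=\Gamma_p(G,F)\quad\text{for all }p\in(0,1).
$$
*For this pair, $p(1-p)(A(p)+B(p))$ is bounded.*

2) *For every $\alpha\in(0,1/2)$, there are two pairs of absolutely continuous distributions on $[0,\infty)$, all with finite moments of order $\alpha$, that have the same gaps and satisfy $U=\tilde U=(0,1)$, but for which $\tilde\delta\ne\delta$.*

In part 1, the pairs $(F,G)$ and $(G,F)$ have the same gaps, which therefore cannot even tell us which risk is the larger. Hence $o(x^{-1/2})$ cannot be relaxed to $O(x^{-1/2})$, and the zero limits in (T) cannot be relaxed to boundedness.

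In part 2, the first half of (T) holds, because the quantile functions are bounded near $0$. So the second half cannot be dropped and, by reflection, neither can the first. The moment threshold $1/2$ is thus sharp even for non-negative losses.

## 4 Approximately known gaps

We now ask whether pairs with nearly the same gaps have nearly the same quantile difference. Put
$$
\varepsilon=\int_0^1\Big(|A(p)-\tilde A(p)|+|B(p)-\tilde B(p)|\Big)\,dp.
$$

**Theorem 4.1.** *If $F,G,\tilde F,\tilde G$ are supported in an interval of length $L$, then*
$$
\int_0^1\big|\delta(p)-\tilde\delta(p)\big|\,dp\le27\,L^{2/3}\varepsilon^{1/3}. \tag{4.1}
$$
*No bound of this form holds with an exponent of $\varepsilon$ larger than $1/3$, even for $L=1$ and densities between $1/2$ and $2$.*

The distributions may have atoms and holes in their supports, and they may cross infinitely often. The right-hand side of (4.1) also bounds, uniformly in $p$, the error in the recovered left-hand side of (1.2).

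The gaps are quadratic in $\delta$, which might suggest the exponent $1/2$. However, the sign of $\delta$ is visible only through $S$, which is cubic in $\delta$.

## 5 Concluding notes

Under condition (T), the remainders of the conversion (1.2) retain everything about a pair of distributions except what Theorem 2.2 lists. In decision-theoretic terms, suppose that two forecasters each report, at every level, the expected regret of using the other's quantile. If (T) holds and $U=(0,1)$, these reports disclose both beliefs up to a common shift.

For bounded supports, the recovery is a convex problem. First compute $S(t)=\int_0^t(B-A)\,dp$. Then minimize, over $q,r\in L^2(0,1)$, the convex functional
$$
\frac12\iint_{u<p}\big(r(u)-q(p)\big)_+^2\,du\,dp+\frac12\iint_{u>p}\big(q(p)-r(u)\big)_+^2\,du\,dp+\int_0^1(Aq-Br)\operatorname{sgn}S\,dp.
$$
By Lemma A.1, its gradient vanishes at $(Q,R)$, and every minimizer that consists of quantile functions has the given gaps.

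We leave two questions open. The first is whether identification holds for non-negative losses with tails of order $O(x^{-1/2})$, a borderline case that neither part of Theorem 3.1 covers. The second is to characterize the pairs of functions that arise as gaps.

## A Proofs

We repeatedly use the equivalence of $Q(p)\le x$ and $p\le F(x)$. Write $\sigma=\operatorname{sgn}\delta$, and define the signed kernel
$$
k(p,u)=\begin{cases}\big(R(u)-Q(p)\big)_+, & u<p,\\[2pt] -\big(Q(p)-R(u)\big)_+, & u>p.\end{cases}
$$
Its absolute value is the kernel of Resin et al. (2024). For fixed $(p,u)$, the kernel is a non-decreasing and $1$-Lipschitz function of $R(u)-Q(p)$. When two pairs are compared, we write $\phi=\tilde Q-Q$ and $\psi=\tilde R-R$.

**Lemma A.1.** *For any cdf's $F$ and $G$,*
$$
\int_0^1k(p,u)\,du=\sigma(p)A(p),\qquad \int_0^1k(p,u)\,dp=\sigma(u)B(u), \tag{A.1}
$$
*and the corresponding integrals of $|k|$ are $A(p)$ and $B(u)$. Furthermore,*
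$$
\iint_{u<t<p}|k|\,du\,dp=\int_{\mathbb R}\big(t-G(x)\big)_+\big(F(x)-t\big)_+\,dx=S(t)_+, \tag{A.2}
$$
*and the integral of $|k|$ over $\{p<t<u\}$ is $(-S(t))_+$, which is given by the middle expression with $F$ and $G$ interchanged.*

*Proof.* We have
$$
|k(p,u)|=\begin{cases}\int\mathbb 1\{G(x)<u<p\le F(x)\}\,dx, & u<p,\\[2pt] \int\mathbb 1\{F(x)<p<u\le G(x)\}\,dx, & u>p.\end{cases} \tag{A.3}
$$
Integrating the first line over $u$ gives the integral of $p-G(x)$ over $\{x:Q(p)\le x<R(p)\}$. This is $A(p)$ if $\delta(p)>0$, and zero otherwise. Likewise, the second line gives $A(p)$ if $\delta(p)<0$, and zero otherwise. This proves the statements about $A$. Those about $B$ follow because interchanging $F$ and $G$ replaces $k(p,u)$ by $-k(u,p)$.

Integrating (A.3) over $\{u<t<p\}$ gives the first equation of (A.2). The integrand there equals $(t-G)(F-t)$ on $\{x:Q(t)\le x<R(t)\}$ and vanishes elsewhere. Its counterpart with $F$ and $G$ interchanged equals $(t-G)(F-t)$ on $\{x:R(t)\le x<Q(t)\}$ and vanishes elsewhere. At most one of these sets is non-empty, so the two integrals are $S(t)_+$ and $(-S(t))_+$. ∎

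**Lemma A.2.** *If $\int(F-G)^2\,dx<\infty$, then $A$ and $B$ are integrable and (T) holds. In general,*
$$
\limsup_{p\uparrow1}\,(1-p)\big(A(p)+B(p)\big)\le2\eta_0^2,\qquad
\eta_0=\limsup_{x\to\infty}\sqrt x\,\max\{1-F(x),1-G(x)\},
$$
*and the analogous bound holds for the left tails as $p\downarrow0$.*

*Proof.* Integrating (A.3) over the unit square gives $\int A=\int B=\frac12\int(F-G)^2\,dx$. Since $1/p$ and $1/(1-p)$ are not integrable, integrability of $A+B$ implies (T).

Now let $\eta>\eta_0$, and choose $x_0>0$ such that $1-F$ and $1-G$ are at most $\eta/\sqrt x$ for $x\ge x_0$. For $p$ near $1$, both $Q(p)$ and $R(p)$ lie between $m=\min\{Q(1/2),R(1/2)\}$ and $\eta^2/(1-p)^2$. Hence
$$
A(p)+B(p)=\int_{Q(p)}^{R(p)}(F-G)\,dx\le|x_0-m|+\frac{2\eta^2}{1-p}.
$$
The left tails are treated in the same way. ∎

**Proof of Theorem 2.1.** By Lemma A.1, $S(t)$ is the integral over $x$ of
$$
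(t-G(x))_+(F(x)-t)_+-(t-F(x))_+(G(x)-t)_+.
$$
This is a Lipschitz function of $t$. Its derivative is $|F(x)-t|-|G(x)-t|$ between $F(x)$ and $G(x)$, and zero elsewhere. For almost every $t$, the integral of this derivative over $x$ is $B(t)-A(t)$. Only a bounded set of $x$ contributes when $t$ ranges over a compact interval, so Fubini's theorem gives (2.1).

If $0\le a\le t$ and $0\le b\le1-t$, then $ab=(1-t)ab+tab\le t(1-t)(a+b)$. For $\delta(t)\ge0$, apply this with $a=t-G(x)$ and $b=F(x)-t$, and integrate over $[Q(t),R(t))$. This gives (2.2), and the case $\delta(t)<0$ is symmetric.

By (A.2) and the right-continuity of cdf's, $S(t)>0$ if and only if $G(x)<t<F(x)$ for some $x$. In that case $Q(t)\le x<R(t)$, so $\delta(t)>0$. Conversely, if $\delta(t)>0$ and $Q$ is continuous at $t$, then every $x\in(Q(t),R(t))$ satisfies $G(x)<t<F(x)$. Interchanging $F$ and $G$ completes the proof. ∎

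**Proof of Corollary 2.1.** By Lemma A.2 and (2.1), $S$ has a limit at $0$. By (2.2) and (T), this limit is zero, so $S(t)=\int_0^t(B-A)\,dp$. By part 2 of Theorem 2.1, $S\ge0$ everywhere if and only if $G\le F$ everywhere, that is, if and only if $Q\le R$. ∎

**Proof of Theorem 2.2.** Suppose first that the pairs have the same gaps.

*Step 1: the signs agree.* By (2.1), $S-\tilde S$ is constant. By (2.2) and (T), there are $s_n\downarrow0$ and $t_n\uparrow1$ along which both $S$ and $\tilde S$ tend to zero. Hence $\tilde S=S$ and $\tilde U=U$. By Theorem 2.1, $\tilde\sigma=\sigma$ outside a countable set. Equations (A.1) then show that $D=\tilde k-k$ satisfies
$$
\int_0^1D(p,u)\,du=0\ \text{ for a.e. }p,\qquad\int_0^1D(p,u)\,dp=0\ \text{ for a.e. }u. \tag{A.4}
$$

*Step 2: the kernels agree.* Put $w(p,u)=\arctan\psi(u)-\arctan\phi(p)$. The kernel is a non-decreasing function of $R(u)-Q(p)$, and this argument changes by $\psi(u)-\phi(p)$ from the first pair to the second. Therefore $Dw>0$ wherever $D\ne0$.

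Let $J=(s_n,t_n)$. Since $A$ and $B$ are bounded on $J$, the function $D$ is integrable over $J\times(0,1)$ and over $(0,1)\times J$. By (A.4),
$$
\iint_{J\times J}Dw=\iint_{p\in J,\,u\notin J}D\arctan\phi(p)-\iint_{p\notin J,\,u\in J}D\arctan\psi(u).
$$
If exactly one of $p$ and $u$ lies in $J$, then, up to a null set, they lie on opposite sides of $s_n$ or of $t_n$. By Lemma A.1, the pairs on opposite sides of a level $t$ have $|k|$-mass $|S(t)|$, and the same $|\tilde k|$-mass. Consequently,
$$
0\le\iint_{J\times J}Dw\le\pi\big(|S(s_n)|+|S(t_n)|\big)\to0.
$$
By monotone convergence, $Dw=0$ almost everywhere, and so $\tilde k=k$ almost everywhere.

*Step 3: the shifts are locally constant.* Every point of $U$ belongs to an open interval $W$ with endpoints $F(x)$ and $G(x)$. Suppose that $G(x)<F(x)$; the other case is symmetric. For $u<p$ in $W$ we have $Q(p)\le x<R(u)$, so $k(p,u)>0$. Step 2 then gives $\psi(u)=\phi(p)$ for almost all $u<p$ in $W$.

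Hence, for each $m\in W$, there is a constant that equals $\psi$ almost everywhere on the part of $W$ left of $m$, and equals $\phi$ almost everywhere on the part right of $m$. This constant cannot depend on $m$. By left-continuity, $\phi$ and $\psi$ equal it everywhere on $W$. They are therefore equal to one constant on each component of $U$, which proves statement 2.

Conversely, assume statement 2. By (A.3), if $k(p,u)\ne0$, then the open interval between $u$ and $p$ lies in $U$. The components of $U$ have countably many endpoints, so $k$ vanishes almost everywhere outside the union of the squares $I\times I$. The same is true of $\tilde k$, and $\tilde k=k$ on each of these squares. By Lemma A.1, $\tilde A=A$ and $\tilde B=B$ almost everywhere. The gaps are left-continuous by (1.1), so they agree everywhere. ∎

**Proof of Corollary 2.2.** On $U$ we have $\tilde\delta=\delta$ by Theorem 2.2. Outside $U$, both functions vanish except at countably many points, by Theorem 2.1. Left-continuity gives part 1, that is, $\psi=\phi$.

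If $U=(0,1)$, part 2 is immediate. Under the alternative assumption, $(0,1)\setminus U$ is countable. Then $\phi$ is continuous and takes countably many values, so it is constant. ∎

**Proof of Theorem 3.1, part 1.** For $j=0,1,2$, let
$$
c_j=\int_{1/2}^2(2-v)(2v-1)v^{j-3}\,dv>0.
$$
Let $\xi$ be an antiderivative on $(0,\infty)$ of
$$
\xi'(z)=(z+2)(1+2z)\left(\frac1{c_0z^3}+\frac2{c_1z^2}+\frac1{c_2z}\right).
$$
Then $\xi(z)\sim z^2/c_2$ as $z\to\infty$, and $\xi(z)\sim-1/(c_0z^2)$ as $z\downarrow0$. Thus $\xi$ is a smooth increasing diffeomorphism onto $\mathbb R$. Define
$$
F(\xi(z))=\frac{2z}{1+2z},\qquad G(\xi(z))=\frac z{z+2}.
$$
These cdf's satisfy $G<F$ and have the stated densities and tails. For $t=y/(1+y)$, the substitution $x=\xi(z)$ gives
$$
S(t)=\frac1{(1+y)^2}\int_{y/2}^{2y}\frac{(2y-z)(2z-y)}{(z+2)(1+2z)}\,\xi'(z)\,dz=\frac{1+2y+y^2}{(1+y)^2}=1,
$$
because $\int_{y/2}^{2y}(2y-z)(2z-y)z^{j-3}\,dz=c_jy^j$. By (2.1) and continuity, $A=B$. The boundedness claim follows from Lemma A.2. ∎

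**Proof of Theorem 3.1, part 2.** We use distributions whose supports alternate, so that the gaps are linear under small perturbations. We then construct a perturbation that leaves the gaps unchanged.

*Step 1: the first pair.* Choose $\theta\in(0,1/2]$ so small that $r=50\theta^{-2}$ satisfies $\theta r^\alpha<1$. This is possible because $\alpha<1/2$. Let $t_n=1-\theta^n$ for $n\ge0$, and $t_n=0$ for $n<0$. On the cell $C_n=(t_{n-1},t_n]$, $n\ge1$, let $Q$ increase linearly from $2r^n$ to $3r^n$, and let $R$ increase linearly from $4r^{n+2}$ to $5r^{n+2}$.

For $p\in C_n$ and $u\in C_m$, we have $R(u)>Q(p)$ if and only if $n\le m+2$. Thus $U=(0,1)$. Writing $a=t_{n-3}$ and $b=t_{n+2}$, Lemma A.1 gives, for $t\in C_n$,
$$
A(t)=\int_a^t\big(R(u)-Q(t)\big)\,du,\qquad B(t)=\int_t^b\big(R(t)-Q(p)\big)\,dp. \tag{A.5}
$$

*Step 2: the perturbation.* We construct functions $f$ and $g$, smooth on each cell, such that for $t\in C_n$,
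$$
\int_a^t\big(g(u)-f(t)\big)\,du=0,\qquad\int_t^b\big(g(t)-f(p)\big)\,dp=0. \tag{A.6}
$$
Both left-hand sides are constant on $C_n$ if $(t-a)f'=(b-t)g'=g-f$ there. For $n\ge2$, these equations are solved by
$$
g-f=\frac c{(t-a)(b-t)},\qquad f'=\frac c{(t-a)^2(b-t)}, \tag{A.7}
$$
with any constant $c$ and any initial value $v_n=f(t_{n-1}+)$. Let $\bar f_n$ and $\bar g_n$ denote averages over $C_n$. The difference $\bar f_n-v_n$ is a non-zero multiple of $c$, so $v_n$ and $\bar f_n$ can be prescribed freely.

Set $f=g=0$ on $C_1$, and take $v_2=0$ and $\bar f_2=1$. For $n\ge3$, define recursively
$$
v_n=\frac{\bar g_{n-2}+\theta\bar g_{n-1}}{1+\theta},\qquad
\bar f_n=\frac{(1+\theta)g(t_{n-2})-\bar f_{n-1}}{\theta}. \tag{A.8}
$$
Since $|C_{n+1}|=\theta|C_n|$, these choices make the first equation of (A.6) hold at the left end of every cell, and the second at the right end. Hence (A.6) holds everywhere. Note that $g\ne f$ on $C_2$.

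*Step 3: growth.* Let $n\ge3$ and $\ell=\theta^{n-1}$. On $C_n$,
$$
\tfrac34\theta^{-2}\ell\le t-a\le\theta^{-2}\ell,\qquad\tfrac34\theta\ell\le b-t\le\ell,\qquad\tfrac12\ell\le|C_n|\le\ell.
$$
From (A.7) we obtain $|\bar f_n-v_n|\ge\frac14|c|\theta^4\ell^{-2}$. We also find that $|f-v_n|$ and $|g-v_n|$ are at most $3|c|\theta\ell^{-2}$. With $M_n=\sup_{C_n}\max\{|f|,|g|\}$, it follows that
$$
M_n\le|v_n|+12\theta^{-3}|\bar f_n-v_n|. \tag{A.9}
$$
Choose $N$ such that $|\bar f_j|\le Nr^j$ and $M_j\le25\theta^{-3}Nr^j$ for $j=1,2$. If these bounds hold for $j=n-2$ and $j=n-1$, then (A.8) gives
$$
|v_n|\le M_{n-2}+\theta M_{n-1}\le\Big(\frac\theta{100}+\frac12\Big)Nr^n,\qquad
|\bar f_n|\le\frac{2M_{n-2}+|\bar f_{n-1}|}\theta\le\frac{1+\theta}{50}Nr^n.
$$
By (A.9), the bounds then hold for $j=n$, and hence for all $j$. The differential equations further show that $|f'|$ and $|g'|$ are $O(r^n/|C_n|)$ on $C_n$.

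*Step 4: the second pair.* Let $\tilde Q=Q+\eta f$ and $\tilde R=R+\eta g$. For sufficiently small $\eta>0$, on every $C_n$ the perturbations are at most $r^n/4$ in absolute value, and their derivatives are at most $r^n/(2|C_n|)$. Thus $\tilde Q$ and $\tilde R$ are quantile functions of absolutely continuous distributions on $[0,\infty)$, and their values interlace as in Step 1.

Consequently, $\tilde U=(0,1)$ and (A.5) holds for the second pair too. By (A.6), the gaps are the same, whereas $\tilde\delta\ne\delta$ on $C_2$. Finally, all four moments of order $\alpha$ are at most $\sum_n\theta^{n-1}(6r^{n+2})^\alpha<\infty$. ∎

For Theorem 4.1, we need to control the levels at which the two pairs may disagree about the sign of $\delta$. The next lemma does this.

**Lemma A.3.** *Let $F$ and $G$ be supported in $[0,L]$, let $\varepsilon\ge0$, and let $E=\{t:|S(t)|\le\varepsilon\}$. Then $\int_EB|\delta|\,dt\le44L\varepsilon$.*

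*Proof.* Since $A+B\le L$, bound (2.2) lets us extend $S$ continuously by $S(0)=S(1)=0$. We regard $E$ as a closed subset of $[0,1]$ containing $0$. Put $X=\int_EB\delta_+$ and $Y=\int_EA\delta_+$.

Where $k(p,u)>0$, we have $\delta(u)=Q(p)-Q(u)+k(p,u)$. By Lemma A.1, $X=X_1+X_2$ with
$$
X_1=\int_E\int_u^1k(p,u)\big(Q(p)-Q(u)\big)\,dp\,du,\qquad X_2=\int_E\int_u^1k(p,u)^2\,dp\,du.
$$

To bound $X_1$, write $Q(p)-Q(u)=\int_0^L\mathbb 1\{u\le F(y)<p\}\,dy$. For fixed $y$, let $t=\max(E\cap[0,F(y)])$. All pairs with $u\in E$ and $u\le F(y)<p$ satisfy $u\le t<p$. By (A.2), their $k$-mass is at most $\varepsilon$. Hence $X_1\le L\varepsilon$.

For $X_2$, we use $k(p,u)^2=2\int\mathbb 1\{Q(p)\le x<R(u)\}(R(u)-x)\,dx$ to get
$$
X_2=2\int_{\{x:\,G(x)<F(x)\}}\int_{E\cap(G(x),F(x))}\big(F(x)-u\big)\big(R(u)-x\big)\,du\,dx.
$$
Put $d=F(x)-G(x)$, and split the inner integral at $m=F(x)-d/5$.

For $u>m$, we have $F(x)-u\le(u-G(x))/4$ and $R(u)-x\le\delta(u)$. Integrating first over $x$ shows that this part contributes at most $Y/2$ to $X_2$.

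For $u\le m$, let $t=\max(E\cap[0,m])$. We may assume that $t>G(x)$, as otherwise there is nothing to integrate. This part of the inner integral is at most $d\int_{G(x)}^t(R(u)-x)\,du$. On the other hand, $Q(p)\le x$ for $p\le F(x)$, so (A.2) gives
$$
\varepsilon\ge\int_{G(x)}^t\int_t^{F(x)}k(p,u)\,dp\,du\ge\frac d5\int_{G(x)}^t\big(R(u)-x\big)\,du.
$$
Hence this part contributes at most $10L\varepsilon$ to $X_2$.

We have shown that $X\le11L\varepsilon+Y/2$. Now replace $Q(t)$ and $R(t)$ by the left-continuous versions of $L-R(1-t)$ and $L-Q(1-t)$. This reflects $S$ and $\delta$ about $t=1/2$, and interchanges $X$ and $Y$. Thus also $Y\le11L\varepsilon+X/2$, and so $X,Y\le22L\varepsilon$. The bound on $Y$, applied to $(G,F)$, gives $\int_EB(-\delta)_+\le22L\varepsilon$. Adding the bound on $X$ completes the proof. ∎

**Proof of Theorem 4.1.** We may take the interval to be $[0,L]$. Both $S$ and $\tilde S$ vanish at $0$ and $1$, and (2.1) gives $\sup|S-\tilde S|\le\varepsilon$.

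*Step 1: the kernels are close.* The kernel is non-decreasing and $1$-Lipschitz in $R(u)-Q(p)$. Using (A.1) and $\psi=\phi+\tilde\delta-\delta$, we obtain
$$
\begin{aligned}
\iint(\tilde k-k)^2&\le\iint(\tilde k-k)\big(\psi(u)-\phi(p)\big)\\
&=\int_0^1(\tilde\sigma\tilde B-\sigma B)(\tilde\delta-\delta)\,dt+\int_0^1\phi\,\big(\tilde\sigma(\tilde B-\tilde A)-\sigma(B-A)\big)\,dt.
\end{aligned}
$$
By Theorem 2.1, the last integral equals $\int\phi\,d(|\tilde S|-|S|)$. The total variation of $\phi$ is at most $2L$, so integration by parts bounds it by $2L\varepsilon$.

Consider the first integral. Where $S\tilde S>0$, we have $\sigma=\tilde\sigma$, and the integrand is at most $L|\tilde B-B|$. Elsewhere, $|S|$ and $|\tilde S|$ are both at most $\varepsilon$, and the integrand is at most
$$
(B+\tilde B)(|\delta|+|\tilde\delta|)\le2B|\delta|+2\tilde B|\tilde\delta|+L|\tilde B-B|.
$$
Applying Lemma A.3 to both pairs, we arrive at
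$$
\iint(\tilde k-k)^2\le(2+1+4\cdot44)L\varepsilon=179L\varepsilon. \tag{A.10}
$$

*Step 2: passing to the diagonal.* For $0<h<1/2$ and $p\in(h,1-h)$, put $\delta_h(p)=h^{-1}\int_{p-h}^{p+h}k(p,u)\,du$. Since $\delta=\delta_+-(-\delta)_+$, the definition of $k$ gives
$$
|\delta_h(p)-\delta(p)|\le R(p+h)-R(p-h).
$$
The right-hand side has integral at most $2hL$ over $(h,1-h)$, and the same holds for the second pair. The levels outside $(h,1-h)$ contribute at most $4hL$ to $\int|\delta-\tilde\delta|$. By the Cauchy–Schwarz inequality and (A.10),
$$
\int_0^1|\delta-\tilde\delta|\,dp\le8hL+\frac1h\iint_{|p-u|<h}|\tilde k-k|\le8hL+\sqrt{\frac{358L\varepsilon}h}.
$$
For $h\ge1/2$ this bound holds trivially. Taking $h=(\varepsilon/L)^{1/3}$, or letting $h\downarrow0$ if $\varepsilon=0$, proves (4.1).

*Step 3: optimality.* Let $F$ be uniform on $[0,1]$, and let $R(p)=p+\eta p(1-p)$ with $0<\eta\le1/2$. Take $(\tilde F,\tilde G)=(G,F)$. The density of $G$ lies between $1/(1+\eta)$ and $1/(1-\eta)$. Hence
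$$
B=\frac{\delta^2}2,\qquad\frac B{1+\eta}\le A\le\frac B{1-\eta}.
$$
It follows that $\varepsilon\le4\eta\int_0^1B\,dp=\eta^3/15$, whereas $\int_0^1|\delta-\tilde\delta|\,dp=\eta/3$. Letting $\eta\downarrow0$ rules out every exponent larger than $1/3$. ∎

## References

Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

Buchweitz, E., Romano, J. V. and Tibshirani, R. J. (2025). Asymmetric penalties underlie proper loss functions in probabilistic forecasting. arXiv:2505.00937.

Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *Journal of Business & Economic Statistics*, 29, 411–422.

Gribkova, N. V., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.

Nutz, M. (2024). Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847.

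Resin, J., Wolffram, D., Bracher, J. and Dimitriadis, T. (2024). Shift-dispersion decompositions of Wasserstein and Cramér distances. arXiv:2408.09770.

Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 23, 245–253.

Wei, Y. and Zitikis, R. (2023). Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880.

Zitikis, R. (1998). The Vervaat process. In *Asymptotic Methods in Probability and Statistics* (B. Szyszkowicz, ed.). North-Holland, Amsterdam.
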